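# Vigilance as a Means to Coordinate: Exact Equilibrium without a Monitoring Authority

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated allocation game in which $N$ anonymous agents share $R$ resources and each receives one private bit of feedback per step. Danassis and Faltings showed that a fair and efficient allocation can be reached in an $\epsilon$-subgame-perfect equilibrium, provided that an external authority enforces quotas. We remove the authority and make the equilibrium exact. For all $N\ge3$, $R\ge1$ and every discount factor above an explicit threshold, we construct a symmetric exact Nash equilibrium that reaches a collision-free round robin in $O(N\log(N+R))$ expected steps. The same strategy recovers from every history, and after every history the total gain from deviating is bounded independently of the discount factor. For $R\ge2$, its path of play is also that of an exact perfect Bayesian equilibrium.

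## 1 Introduction

Identical agents who compete for a few indivisible resources, such as radio channels, do best by taking turns. With no names and no coordinator, they must find an order by trial and error. A selfish agent can exploit this process, either by refusing to give way or by posing as several agents.

Danassis and Faltings [7] address the problem with a back-off convention and with monitoring authorities, which limit each agent to one success per episode of $K=\lceil N/R\rceil$ steps. Their main result (Theorem 3.3) is that, for each $\epsilon>0$ and a high enough discount factor, the convention earns more than $1-\epsilon$ times the payoff of a best response. They bound its convergence time by $O(N(\log K+1)(\log N+R))$. The quota is essential to their proof, and they argue informally that fairness and efficiency cannot be attained without an external authority.

We show that the agents can police the allocation themselves. They acquire ranks one at a time, and those with nothing to do watch a random resource. An agent that sees something impossible switches for a while to the inefficient one-shot equilibrium, which soon makes the others do the same. Some deviations cannot be detected, and we make these unprofitable through the choice of the access probabilities. Our contributions are:

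- An **exact** symmetric equilibrium, with **no authority**, quota or payment, that converges to a fair and efficient schedule (Theorem 3.7(a)).
- A proof that the same strategy is $\epsilon$-subgame-perfect after every history, with an explicit $\epsilon$ (Theorem 3.7(b)). For $R\ge2$, a variant with the same path of play is exactly optimal at every private history (Corollary 3.8).
- A smaller bound on the convergence time, and recovery from arbitrary histories (Theorem 3.6).

## 2 Related Work

The learning rule of [7] comes from Cigler and Faltings [5], who assume cooperative agents. Recent analyses of schedule acquisition and symmetry breaking [8, 15] also concern agents who follow the protocol.

Bhaskar [2] showed how two rational players can randomize until their actions differ and then follow an egalitarian convention. Kuzmics, Palfrey and Rogers [11] study symmetric equilibria of repeated allocation games with observed actions. Cigler and Faltings [6] extend Bhaskar's conventions to many agents and resources and obtain exact equilibria. However, their bourgeois convention leaves the losers without access, and their market convention charges for access. We borrow from these works the idea of fixing the mixing probabilities by indifference.

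Phan, Park and van der Schaar [13] design deviation-proof protocols for a single channel. Under private signals they restrict the deviator to a constant transmission probability. Xiao and van der Schaar [14] sustain time division among indexed users who share a public signal. Christodoulou, Melissourgos and Spirakis [4] give anonymous equilibria for agents who each need a single success. Boursier and Perchet [3] obtain $\epsilon$-Nash equilibria in multi-player bandits with no more players than arms. Like them, we use collective punishment and the fact that a deviator can create a collision but cannot erase one.

Punishment by contagion is due to Kandori [10] and Ellison [9], and reversion to a one-shot equilibrium is standard [12]. Afek, Rafaeli and Sulamy [1] show that resisting duplicated identities requires knowledge of the population size. Proposition 4.1 applies their argument to our game.

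## 3 The Framework

### 3.1 The Repeated Allocation Game

There are $N\ge3$ agents and $R\ge1$ resources. At each step $t=0,1,\dots$, every agent selects one resource and either *accesses* it or yields and *monitors* it. The agent observes only whether that resource is *busy*, meaning that some other agent accesses it. Accessing pays $1$ if the resource is not busy, and $\zeta=-c<0$ otherwise. Monitoring pays $0$. Payoffs are discounted by $\delta\in(0,1)$.

This is the game of [7] without the authorities. The agents know $N,R,c,\delta$ and the step number. An agent's *private history* lists its own actions and observations, and a *global history* lists everyone's. We write $U_n(\sigma_n,\sigma_{-n}\mid h)$ for the expected payoff of agent $n$ after the global history $h$, discounted to the end of $h$. Constants in $O(\cdot)$ depend only on $c$. Put

$$\rho=\min\{1,R/N\},\qquad \mu=\min\{R/N,\,N/R\},\qquad M=\frac{\rho}{1-\delta}.$$

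No symmetric profile pays more than $M$ per agent. We use two basic patterns of play.

**The rota.** Suppose that the agents hold ranks $1,\dots,N$, and let $R'=\min\{R,N\}$. At step $t$, resource $r\le R'$ belongs to the rank congruent to $tR'+r$ modulo $N$. In any $u$ consecutive steps, each rank has $\lfloor\rho u\rfloor$ or $\lceil\rho u\rceil$ turns. Summation by parts shows that, from any step on, the discounted payoffs of the ranks are within $1$ of $M$ and within $1$ of each other.

**The scramble.** To *patrol* is to monitor a uniformly random resource. To *scramble* is to access each resource with probability

$$x=\min\Big\{\frac1R,\ 1-\Big(\frac{c}{1+c}\Big)^{1/(N-1)}\Big\}$$

and to patrol with the remaining probability $1-Rx$. Against $N-1$ scrambling agents, an access is worth $v=(1+c)(1-x)^{N-1}-c\ge0$, and $v=0$ if $x<1/R$. Thus scrambling is an equilibrium of the stage game. Moreover,

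$$v\le(1-1/R)^{N-1}\le\rho-\mu/3. \tag{1}$$

For $R\le N$, the last inequality follows from $\frac1R(1-\frac1R)^{N-1}\le\frac1N(1-\frac1N)^{N-1}\le\frac1{2N}$. For $R>N$, it follows from $1-e^{-(N-1)/R}\ge\frac{N-1}{2R}\ge\frac{N}{3R}$.

### 3.2 Adopted Convention

Time is divided into *frames* of $P$ steps. A frame consists of a *negotiation* of $\ell$ steps followed by a *pause* of $Q=P-\ell$ steps. The negotiation has one opening step and then $N-1$ *levels* of $T$ *rounds* each. A round consists of one *bid step* and two *claim steps*, so $\ell=1+3T(N-1)$.

Define

$$\alpha=\min\Big\{\frac{c}{5+c},\frac1{3+3c}\Big\},\qquad \beta=\frac\alpha4\min\{1,N/R\}.$$

For a given $T$, let $P$ be the least multiple of $N$ satisfying the first inequality below. Take the least $T$ for which the second holds. Let $L$ be the least multiple of $2P$ satisfying the third:

$$\mu Q\ge4\ell/\alpha,\qquad 30NP(1-\alpha)^T\le1,\qquad \beta\mu L\ge8(14+c)P. \tag{2}$$

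None of these numbers depends on $\delta$. We have $T=O(\log(N+R))$, and $L=O(K^2N\log N)$ when $R\le N$. From now on we assume

$$\delta\ge1-\frac1{10L}, \tag{3}$$

so that $\delta^L\ge0.9$ and $M\ge10\rho L$.

**Algorithm 1: the strategy $\sigma$.** An agent is a *candidate*, *settled* or *alarmed*. Initially every agent is a candidate.

1. A candidate starts each frame without a rank, and each level starts *open*. A candidate patrols whenever no other action is prescribed.
2. In round $k$ of an open level $j$:
   - In the bid step, an unranked candidate *bids*, by accessing resource 1, with probability $q_{jk}$.
   - If its bid succeeds, it *claims*, by accessing resource 1 in both claim steps, and takes rank $j$.
   - Every other candidate listens. In the first claim step it monitors resource 1 with probability $1/2$ and patrols otherwise. In the second it patrols if it was on resource 1 in the first, and monitors resource 1 otherwise.
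   - A candidate that claims, or finds resource 1 busy in a claim step, regards the level as *closed* from the end of the round.
3. If a level is still open after round $T$, the negotiation *fails*, and the candidate patrols until the next frame.
4. If all levels close, the negotiation *succeeds*. At step $\ell$ of the frame the candidate becomes settled, taking rank $N$ if it has none. From then on it follows the rota and patrols between its turns.
5. An agent's *record* is its private history since the last frame it entered as a candidate. A record is *impossible* if it has probability zero when all $N$ agents enter a frame as candidates and follow rules 1–4. A candidate or settled agent whose record becomes impossible at step $t$ becomes alarmed. It scrambles, ignoring its observations, until the first multiple of $L$ greater than $t+L/2$. It is then *released* and enters that frame as a candidate.

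Rule 5 defines $\sigma$ at every private history, including those after the agent's own deviations. If everyone follows $\sigma$ from the start, every claim is heard by all and nobody is ever alarmed.

Let $W_i$ be the value, discounted to the start of a frame, of holding rank $i$ in the rota from step $\ell$ on. It is the same for every frame, since $N$ divides $P$. The probabilities $q_{jk}$ are constructed in Appendix A.1, where the following lemma is proved.

**Lemma 3.1.** *The bid probabilities satisfy $0<q_{jk}\le1-\alpha$. If all agents follow $\sigma$, each round of an open level closes it with probability at least $\alpha$, and each agent's payoff $V$ lies in $[M-\ell-2,\,M+1]$. The value of a failure, $F=\delta^PV$, satisfies $M-2P\le F\le W_i$ for all $i$.*

### 3.3 Rationality

We first show that alarms spread. Call a set of agents *concordant* if they are all alarmed, all candidates, or all settled with distinct ranks.

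**Lemma 3.2.** *Let $G$ be a set of agents who follow $\sigma$, considered at the start of a pause. Whatever the remaining agents do:*

*(i) if some member is alarmed, then with probability at least $1/2$ all members are alarmed by the end of the pause;*

*(ii) if $G$ is not concordant, then with probability at least $1/2$ some member becomes alarmed during the pause.*

*Proof.* Nobody is released inside a pause. Bernoulli's inequality gives $x\ge x_0:=\alpha/\max\{N,R\}$. An unalarmed member has at least $\lfloor\rho Q\rfloor\ge\rho Q/2$ steps in which a busy signal would alarm it: every step if it is a candidate, and its own turns if it is settled. In each of them, a scrambling member accesses its resource with probability at least $x_0$. So it stays unalarmed with probability at most

$$e^{-x_0\rho Q/2}=e^{-\alpha\mu Q/(2N)}\le e^{-2\ell/N}\le e^{-4T}\le\frac1{2N}.$$

Here we used $\ell\ge2TN$, $e^{-T}\le(1-\alpha)^T$ and (2). A union bound gives (i), and also (ii) when some member is alarmed.

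Suppose that no member is alarmed. If two settled members share a rank, they collide within $N\le Q$ steps, unless an alarm comes first. Otherwise $G$ contains a candidate and a settled agent. At each turn of the latter, the former patrols that resource with probability $1/R\ge x_0$, and the same estimate applies. ∎

The next lemma takes the place of the quota.

**Lemma 3.3.** *Suppose that all agents other than $n$ follow $\sigma$. After any global history, the continuation payoff of $n$ is at most $M+4P$. If another agent became alarmed in the last step of that history, it is at most $M+10P-\mu L/8$.*

*Proof.* Define the *excess* of $n$ in a step as its payoff minus $\rho$. Let $\Omega<\infty$ be the supremum of its expected discounted total excess, over all global histories and continuation strategies. Put $\Omega^+=\max\{\Omega,0\}$.

*After a new alarm.* The newly alarmed agent scrambles throughout the next $L/2$ steps. These steps contain at most one release time, so they split into at most two intervals with no release inside. By Lemma 3.2(i), the expected number of steps in each interval before all the others are alarmed is at most $P+2P$. While they are all alarmed, (1) bounds the expected excess per step by $-\mu/3$. At other steps it is at most $1-\rho\le1-\mu/3$. The total excess is therefore at most

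$$6P-0.9\cdot\frac\mu3\cdot\frac L2+\Omega^+\le6P-\frac{\mu L}8+\Omega^+. \tag{4}$$

*Until a new alarm.* Start from any history, and let $\tau\le\infty$ be the next step at which another agent becomes alarmed. We bound the excess through step $\tau$. The steps before the next start of a pause contribute at most $P$. Divide the rest into *blocks*, each a pause followed by a negotiation. Classify each block that starts by time $\tau$ according to the state of the other agents at its start.

- *All alarmed.* The step $\tau$ is not in the pause. The expected excess is at most $-\mu/3$ in each of the first $Q$ steps, and at most $1$ in each of the last $\ell$. Since $\mu Q/3\ge\ell$ and later steps weigh less, the block contributes at most $0$.
- *All candidates.* The block contributes at most the number of accesses by $n$ in its pause, up to $\tau$. Indeed, if the negotiation is reached, the terms $-\rho$ from the pause outweigh it. Each such access causes an alarm with probability at least $1/R$. So all these blocks together contribute at most $R$ in expectation.
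- *All settled with distinct ranks.* This state lasts until $\tau$. At each step, $n$ earns at most the rota payoff of the missing rank. All these blocks together contribute at most $1$.
- *Not concordant.* By Lemma 3.2(ii), the expected number of such blocks is at most $2$. Each contributes at most $P$.

The sum is at most $3P+R+1\le4P$. Together with (4), this gives

$$\Omega\le4P+\max\{0,\ 6P-\mu L/8+\Omega^+\}.$$

Since $\mu L/8>10P$, we conclude that $\Omega\le4P$. The second assertion now follows from (4). ∎

#### 3.3.1 Mutual Monitoring

Fix an agent $n$, a strategy for it, and a frame that all the others enter as candidates. Count time from the start of that frame. In the *mechanical run*, the others follow rules 1–4 and ignore rule 5. This run agrees with the real one up to and including the first step at which one of them is alarmed.

Call a round *live* if no earlier level has failed and its own level is open at its start. Agent $n$ commits a *foul* in the following cases.

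1. During the negotiation, or the pause after a failure, it accesses a resource other than 1, or accesses any resource outside a live round.
2. It accesses resource 1 in a claim step of a live round in which it was not the sole bidder.
3. As the sole bidder, it accesses resource 1 in exactly one claim step. This foul is dated at the second claim step.
4. The negotiation succeeds and $n$ has claimed more than once. This foul is dated at step $\ell$.

Let $\theta$ be the step of the first foul in the mechanical run of this frame, with $\theta=\infty$ if there is none. Until then every claim occupies both claim steps, so the others agree on which rounds are live.

**Lemma 3.4.** *In the mechanical run, condition on $\theta<\infty$ and on all accesses through step $\theta$. With probability at least $\beta$, another agent's record is impossible before step $\theta+N$.*

*Proof.* No access through step $\theta$ depends on which resources the others chose to monitor. Given the accesses, these choices therefore have their prescribed distributions and are independent across agents. Under rule 2, a listener is on resource 1 in a given claim step with probability at least $1/2$. It is on any given resource in a given claim step with probability at least $1/(2R)$. It is on resource 1 in both claim steps with probability at least $1/(2R)$.

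*Foul 1.* Apart from a possible claimant, each other agent monitors the accessed resource with probability at least $\alpha/R$. (If this is a bid step, we leave the other agents' bids at step $\theta$ itself out of the conditioning. They are fresh draws, and $1-q_{jk}\ge\alpha$. The lemma is to be read with this convention.) A busy signal there is impossible.

*Foul 2.* If another agent bid, that agent is on resource 1 at step $\theta$ with probability at least $1/2$. A bidder can never hear a claim by someone else. If nobody bid, each other agent is on resource 1 both in the bid step and at step $\theta$ with probability at least $1/(2R)$. It then hears a claim without a bid.

*Foul 3.* Each other agent is on resource 1 in both claim steps with probability at least $1/(2R)$. It then sees two different signals.

*Foul 4.* At least two other agents take rank $N$, and they collide within $N$ steps.

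In every case the probability is at least $\min\{1/2,\ 1-(1-\alpha/R)^{N-2}\}$. Since $N-2\ge N/3$ and $\alpha\le1/3$, this is at least $\beta$. ∎

Define the *score* $\Gamma$ of $n$ as its discounted payoff in the mechanical run before step $\min\{\theta,\ell\}$, plus a terminal value. If there is no foul and the negotiation succeeds, the terminal value is $W_i$, where $i$ is the rank that no other agent holds. In every other case it is $F$. By Lemma 3.1,

$$\Gamma\ge F-c\ell\ge M-(2+c)P. \tag{5}$$

The following lemma, proved in Appendix A.2, covers the deviations that patrols need not detect. These include bidding with the wrong probability, bidding while ranked, and declining to claim.

**Lemma 3.5.** *For every strategy of $n$, $\ \mathbb E[\Gamma]\le V$.*

### 3.4 Rate of Convergence

The system has *converged* when all agents are settled with distinct ranks. It then follows the rota forever.

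**Theorem 3.6.** *If all agents follow $\sigma$, the expected time to convergence is at most $\ell+1=O(N\log(N+R))$. From an arbitrary global history it is at most $17L$.*

*Proof.* By Lemma 3.1 and (2), a negotiation among $N$ candidates fails with probability $f\le N(1-\alpha)^T\le1/(30P)$. The expected time from the start is $\ell+Pf/(1-f)\le\ell+1$.

For the second bound, consider the first pause after a time $kL$. Every agent that is alarmed at some moment in $[kL,kL+2P]$ has release time $(k+1)L$.

Suppose that the $N$ agents are concordant at the start of this pause. Then they have converged, or they all enter the next frame as candidates, or they are all released at $(k+1)L$. Suppose instead that they are not concordant. Apply Lemma 3.2(ii) to this pause and Lemma 3.2(i) to the next. With probability at least $1/4$, all agents become alarmed and are released together at $(k+1)L$.

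In every case the system converges by time $(k+2)L$ with probability at least $1/8$. The expected time is thus at most $L+8\cdot2L$. ∎

### 3.5 Vigilance Pays Off

**Theorem 3.7.** *Let $N\ge3$, $R\ge1$ and $c>0$, and let $\delta$ satisfy (3). In the repeated allocation game with no authority, the following hold.*

*(a) The symmetric profile $\sigma$ is an exact Nash equilibrium. For every agent $n$ and every strategy $\sigma_n'$,*

$$U_n(\sigma_n',\sigma_{-n})\le U_n(\sigma_n,\sigma_{-n})=V,\qquad\text{where } V\ge M-\ell-2.$$

*(b) For every global history $h$ and every $\sigma_n'$,*

$$U_n(\sigma_n',\sigma_{-n}\mid h)\le U_n(\sigma_n,\sigma_{-n}\mid h)+18(1+c)L.$$

*Moreover, if $0<\epsilon<1$ and $1-\delta\le\epsilon\rho/(18(1+c)L)$, then $\sigma$ is $\epsilon$-subgame-perfect: for every $h$ and $\sigma_n'$,*

$$U_n(\sigma_n,\sigma_{-n}\mid h)>(1-\epsilon)\,U_n(\sigma_n',\sigma_{-n}\mid h).$$

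*Proof.* (a) Consider the global histories after which all agents other than $n$ enter a frame as candidates. Let $V^*\ge V$ be the supremum of the continuation payoff of $n$, over these histories and all its strategies. Fix such a history and a strategy, and couple the real and mechanical runs.

Let $\tau$ be the first step at which another agent is alarmed. Put $\kappa=\theta+N$ if there is a foul. If there is none, put $\kappa=\ell$ after a success and $\kappa=P$ after a failure. Then $\kappa\le2P$. Let $Z$ be the expected total payoff of $n$ in the real run, given the common history before step $\min\{\tau+1,\kappa\}$. There are four cases.

- If $\tau<\kappa$, Lemma 3.3 gives $Z\le2P+(M+10P-\mu L/8)$. The bracket is positive, so discounting it only lowers the bound.
- If $\tau\ge\kappa$ and there is a foul, Lemma 3.3 gives $Z\le2P+(M+4P)$.
- If $\tau\ge\kappa$, there is no foul and the negotiation fails, then $Z\le\Gamma+\delta^P(V^*-V)$.
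- If $\tau\ge\kappa$, there is no foul and the negotiation succeeds, then $Z\le\Gamma$. Indeed, until the others raise an alarm, $n$ earns at each step at most the rota payoff of the missing rank. After an alarm its continuation is at most $M+10P-\mu L/8\le M-1$, which is no more than the rota would give.

Condition on $\theta<\infty$. The first two cases, Lemma 3.4, (2) and (5) give

$$\mathbb E[Z\mid\theta<\infty]\le M+12P-\frac{\beta\mu L}8\le M-(2+c)P\le\mathbb E[\Gamma\mid\theta<\infty].$$

If $\theta=\infty$ and $\tau<\kappa$, the same inequalities give $Z\le\Gamma$. Combining the cases and applying Lemma 3.5, we obtain

$$\mathbb E[Z]\le V+\delta^P(V^*-V).$$

Taking the supremum gives $V^*-V\le\delta^P(V^*-V)$, so $V^*=V$. The lower bound on $V$ is part of Lemma 3.1.

(b) When everyone follows $\sigma$, the excess of $n$ is at least $-(1+c)$ per step before convergence, and at least $-1$ in total afterwards. Theorem 3.6 and $4P+1\le L$ give

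$$U_n(\sigma_n,\sigma_{-n}\mid h)\ge M-1-17(1+c)L\ge(M+4P)-18(1+c)L.$$

By Lemma 3.3, no deviation earns more than $M+4P$. This proves the additive bound. The condition on $\epsilon$ says that $18(1+c)L\le\epsilon M$, and $\epsilon M<\epsilon(M+4P)$. This proves the multiplicative bound. ∎

### 3.6 Beliefs off the Path

Part (a) makes $\sigma$ exactly optimal at every private history of positive probability. Part (b) covers the remaining histories approximately, whatever the agent believes. If beliefs are specified, the approximation can be removed there too.

By a *perfect Bayesian equilibrium* we mean a strategy profile together with a belief, at each private history, over the global histories compatible with it. Each strategy must be optimal at every private history. Each belief must follow from the previous one by Bayes' rule whenever the new observation had positive probability.

**Corollary 3.8.** *If also $R\ge2$, there is a symmetric perfect Bayesian equilibrium with the same path of play as $\sigma$.*

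*Proof.* Let $\sigma^\infty$ be $\sigma$ with no releases. Lemmas 3.2 and 3.3 use only that an alarm lasts at least $L/2$ steps and that releases, if any, occur at multiples of $L$. So the proof of Theorem 3.7(a) shows that $\sigma^\infty$ is a Nash equilibrium.

Call an observation a *surprise* if it has probability zero, given the agent's private history and current action, when the others follow $\sigma^\infty$. For an agent that has followed $\sigma^\infty$, the first surprise is exactly the event that alarms it.

Before its first surprise, an agent holds the Bayesian belief. It follows $\sigma^\infty$ if it has done so up to now. Otherwise it follows an optimal policy against $\sigma^\infty$, which exists because the decision problem is discounted and has finitely many actions. After its first surprise, it scrambles forever. Opponents who use this strategy behave as under $\sigma^\infty$, so the play before a surprise is optimal.

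After a surprise, the agent believes that all the others accessed one common resource at step 0. This is the resource it selected at step 0 if it saw a busy signal then, and a different resource otherwise. Under this hypothesis each of the $N-1\ge2$ others was surprised in the opening step, and so scrambles forever. Since $0<x<1$, every later observation has positive probability under the hypothesis. It can therefore be conditioned on the agent's history and updated by Bayes' rule from then on. Scrambling is a best response to agents who scramble regardless of what happens. ∎

These beliefs attribute a surprise to a joint deviation. We do not claim that they are consistent in the stronger sense of sequential equilibrium.

## 4 Evaluation

Our comparison with [7] is analytical. Table 1 lists the guarantees in the congested case $R\le N$. In that case the convergence bound of [7] is always $\Omega(N\log^2N)$, and it is of order $N^2$ when $R$ is proportional to $N$.

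| | Danassis and Faltings [7] | This paper |
|---|---|---|
| External enforcement | quotas and punishments | none |
| Feedback per step | one private bit | one private bit |
| Equilibrium from the start | approximate | exact |
| Discount factor required | depends on $\epsilon$ | $1-\delta\le1/(10L)$, with $L=O(K^2N\log N)$ |
| Gain after an arbitrary history | a fraction $\epsilon$ of the payoff | $O(L)$ in total |
| Expected convergence time | $O(N(\log K+1)(\log N+R))$ | $O(N\log N)$ |

*Table 1: Guarantees for $R\le N$.*

These gains have a price. Algorithm 1 is more elaborate than a constant back-off rule. It needs a common starting time, its bid probabilities depend on $\delta$ and $c$, and it uses the exact value of $N$. The last requirement cannot be dropped in general.

**Proposition 4.1.** *Let $R=1$ and $0\le\eta<1$. Suppose that a strategy gives each of $N+1$ agents at least $(1-\eta)/((N+1)(1-\delta))$ when they all use it. When $N$ agents use it, a deviator can earn at least $2(1-\eta)N/(N+1)$ times the payoff from conforming.*

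*Proof.* The deviator simulates two copies of the strategy and accesses whenever either copy does. It reports "busy" to a copy if the resource is busy or the other copy accesses. The copies and the $N-1$ other agents then play exactly the game with $N+1$ agents. At each step the deviator earns at least the sum of the copies' payoffs. By symmetry, conforming pays at most $1/(N(1-\delta))$. ∎

## 5 Conclusion

Patient anonymous agents who know their number need no authority to share resources fairly. With one private bit of feedback per step, they can reach a round robin in an exact equilibrium and return to it after any disturbance. Two questions remain open. The first is whether the same outcome can be sustained in a sequential equilibrium. The second is whether the resources can be negotiated in parallel, so that an exact equilibrium converges in $K\,\mathrm{polylog}\,N$ steps.

## A Appendix

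All values in this appendix are discounted to the start of the frame.

### A.1 Proof of Lemma 3.1

Fix a trial value $V\in I=[M-\ell-2,\,M+1]$ and put $F=\delta^PV$. The bounds on the rota give $M-\ell-1\le W_i\le M+1$ and $|W_i-W_{i'}|\le1$. Since $0.9\rho P\le(1-\delta^P)M\le P$, we have

$$M-2P\le F\le M+1-0.9\rho P.$$

Using $\rho P\ge4\ell/\alpha$, $\ell\ge7$ and $\alpha\le1/3$, we obtain

$$\frac{3\ell}\alpha+\frac1{10}\le W_i-F\le3P. \tag{6}$$

We define by backward induction the value $X_j$ of an unranked agent at the start of level $j$, and the value $H^i_j$ of the holder of rank $i<j$. Start with $X_N=W_N$ and $H^i_N=W_i$. We maintain the invariant

$$W_N-X_j,\quad W_i-H^i_j\ \in\ \big[0,\ 3P(N-j)(1-\alpha)^T\big]\subseteq\big[0,\tfrac1{10}\big]. \tag{7}$$

By (6), the invariant implies that $X_j$ and $H^i_j$ are at least $F+3\ell/\alpha$.

**One level.** Assume (7) for $j+1$. At level $j$ there are $m=N-j+1\ge2$ unranked agents. For a bid probability $q$, put

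$$a=(1-q)^{m-1},\qquad b=(m-1)q(1-q)^{m-2},$$
$$s=qa+(1-q)b,\qquad g=(1+c)a-c.$$

Thus $a$ and $b$ are the probabilities of zero bids and of one bid among $m-1$ agents. The number $s$ is the probability of one bid among $m$ agents. The number $g$ is the expected stage payoff of an unranked bidder.

Set $X_{j,T+1}=H^i_{j,T+1}=F$. For $k=T,\dots,1$, let $t$ be the bid step of round $k$, and put

$$\pi=\delta+\delta^2+\delta^{-t}\big(H^j_{j+1}-X_{j+1}\big),\qquad \Delta=\delta^{-t}\big(X_{j+1}-X_{j,k+1}\big).$$

Since $|H^j_{j+1}-X_{j+1}|\le1.1$ and $\delta^L\ge0.9$, we have $0\le\pi\le4$. By (9) below, $X_{j,k+1}$ lies between $F$ and $X_{j+1}$, so $\Delta\ge0$.

An unranked agent that waits obtains $X_{j,k+1}+\delta^tb\Delta$. If it bids, and claims after a success, it obtains $X_{j,k+1}+\delta^t(g+a(\pi+\Delta))$. We choose $q=q_{jk}$ to make these equal:

$$g+a\pi=(b-a)\Delta,\qquad\text{equivalently}\qquad 1+c+\pi-\frac ca=\Delta\,\frac{mq-1}{1-q}. \tag{8}$$

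In the second form, the left side minus the right side is positive at $q=0$. It is strictly decreasing in $q$ and tends to $-\infty$ as $q\to1$. So (8) has a unique root in $(0,1)$, and the root depends continuously on $\pi$ and $\Delta$. With this root, set

$$X_{j,k}=bX_{j+1}+(1-b)X_{j,k+1},\qquad H^i_{j,k}=sH^i_{j+1}+(1-s)H^i_{j,k+1}. \tag{9}$$

We claim that $a,b,s\ge\alpha$. The number $s$ lies between $a$ and $b$, and $b\ge a$ exactly when $q\ge1/m$.

- If $q\ge1/m$, then (8) gives $c/a\le5+c$. Hence $b\ge s\ge a\ge\alpha$.
- If $q<1/m$, then $a>1/3$, and (8) gives $a\le c/(1+c)$. Hence $(m-1)q\ge1-a\ge1/(1+c)$, and $a\ge s\ge b\ge(m-1)qa\ge\alpha$.

In particular, $1-q\ge a\ge\alpha$. Put $X_j=X_{j,1}$ and $H^i_j=H^i_{j,1}$. Write $b_k,s_k$ for the values of $b,s$ in round $k$. Unwinding (9) gives

$$\begin{aligned}
X_{j+1}-X_{j,k}&=(X_{j+1}-F)\prod_{k'=k}^T(1-b_{k'}),\\
H^i_{j+1}-H^i_{j,k}&=(H^i_{j+1}-F)\prod_{k'=k}^T(1-s_{k'}).
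\end{aligned} \tag{10}$$

For $k=1$, both quantities lie in $[0,3P(1-\alpha)^T]$. This proves (7) for $j$.

**The fixed point.** The map $V\mapsto X_1$ is continuous, and by (7) it sends $I$ into itself. Choose $V$ to be a fixed point, and use the resulting $q_{jk}$ in Algorithm 1. By (8) and (9), $X_1=V$ is the payoff of following $\sigma$ when a failure of the first negotiation is valued at $\delta^PV$. The true payoff $V'$ therefore satisfies $V'-V=f\delta^P(V'-V)$, where $f$ is the probability of failure. Hence $V'=V$. ∎

### A.2 Proof of Lemma 3.5

Consider the start of a live round $k$ of level $j$, at which $n$ has not fouled and has claimed at most once. We show by backward induction that the expected remaining score is at most $X_{j,k}$ if $n$ is unranked, and at most $H^i_{j,k}$ if it has rank $i$. The case $j=k=1$ is the lemma.

A foul ends the score with terminal value $F$, and all the values in (9) are at least $F$. Outside live rounds, $n$ earns nothing without a foul. A foul in the bid step, or in a claim step after someone else's bid or no bid, cannot help either. So it remains to compare waiting with bidding, allowing any behaviour after a successful bid. We use the notation of Appendix A.1 for this round.

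**Agent $n$ is unranked.** Waiting yields at most $X_{j,k}$ by (9). After a successful bid, claiming yields at most

$$\delta^{t+1}+\delta^{t+2}+H^j_{j+1}=X_{j,k+1}+\delta^t(\pi+\Delta).$$

This bound also covers staying silent, since $\pi+\Delta\ge0$. It covers a foul in the claim steps as well, which yields at most $\delta^{t+1}+F$. By (8), bidding therefore yields at most $X_{j,k}$.

**Agent $n$ has rank $i$.** Put $\Delta'=\delta^{-t}(H^i_{j+1}-H^i_{j,k+1})\ge0$. Waiting yields at most $H^i_{j,k}=H^i_{j,k+1}+\delta^ts\Delta'$.

A bid has expected stage payoff $g'=(1+c)(1-q)^m-c\le(1-q)g$, and it prevents every other bid from succeeding. If $n$ then makes any access in a claim step, it either fouls or claims for a second time. In both cases the terminal value will be $F$, so the remaining score is at most $F+\ell$. Bidding thus yields at most

$$\delta^tg'+\max\{H^i_{j,k+1},\ F+\ell\}.$$

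The second option is harmless, because (9) gives

$$H^i_{j,k}\ge F+s(H^i_{j+1}-F)\ge F+3\ell\ge1+F+\ell.$$

For the first option we must show that $g'\le s\Delta'$. Let $g_*$ be the value of $g$ at $q=1/m$. It does not depend on $k$.

*Case $g_*\le0$.* If $q\ge1/m$, then $g\le g_*\le0$. If $q<1/m$, then $b<a$, and (8) gives $g\le0$. In both cases $g'\le0\le s\Delta'$.

*Case $g_*>0$.* At $q=1/m$, the second form of (8) has a positive left side and a zero right side. So in every round $k'$ of this level the root exceeds $1/m$, and $b_{k'}\ge s_{k'}$. We also have $H^i_{j+1}\ge X_{j+1}-1.1$ and $X_{j+1}-F\ge3\ell/\alpha$. By (10),

$$\Delta'\ge\frac{H^i_{j+1}-F}{X_{j+1}-F}\,\Delta\ge(1-\alpha)\Delta.$$

Finally, (8), $\pi\ge0$ and $a\ge\alpha$ give

$$g'\le(1-q)g\le(1-q)(b-a)\Delta=(s-a)\Delta\le s(1-\alpha)\Delta\le s\Delta'. \qquad∎$$

## References

[1] Y. Afek, S. Rafaeli and M. Sulamy. Cheating by duplication: Equilibrium requires global knowledge. arXiv:1711.04728, 2017.

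[2] V. Bhaskar. Egalitarianism and efficiency in repeated symmetric games. *Games and Economic Behavior* 32, 2000.

[3] E. Boursier and V. Perchet. Selfish robustness and equilibria in multi-player bandits. *COLT*, 2020.

[4] G. Christodoulou, T. Melissourgos and P. G. Spirakis. Strategic contention resolution in multiple channels. arXiv:1810.04565, 2018.

[5] L. Cigler and B. Faltings. Decentralized anti-coordination through multi-agent learning. *JAIR* 47, 2013.

[6] L. Cigler and B. Faltings. Symmetric subgame-perfect equilibria in resource allocation. *JAIR* 49, 2014.

[7] P. Danassis and B. Faltings. Courtesy as a means to coordinate. *AAMAS*, 2019. arXiv:1801.07140.

[8] P. S. Dester. Collision-free schedule acquisition through slotted ALOHA: Scaling laws and fluctuations. arXiv:2609.09934, 2026.

[9] G. Ellison. Cooperation in the prisoner's dilemma with anonymous random matching. *Review of Economic Studies* 61, 1994.

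[10] M. Kandori. Social norms and community enforcement. *Review of Economic Studies* 59, 1992.

[11] C. Kuzmics, T. Palfrey and B. W. Rogers. Symmetric play in repeated allocation games. *Journal of Economic Theory* 154, 2014.

[12] G. J. Mailath and L. Samuelson. *Repeated Games and Reputations*. Oxford University Press, 2006.

[13] K. T. Phan, J. Park and M. van der Schaar. Near-optimal deviation-proof medium access control designs in wireless networks. arXiv:1006.3782, 2010.

[14] Y. Xiao and M. van der Schaar. Dynamic spectrum sharing among repeatedly interacting selfish users with imperfect monitoring. arXiv:1201.3328, 2012.

[15] R. Zhang, R. Combes and S. Yang. Symmetry breaking over multiway channels. arXiv:2611.09466, 2026.
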